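\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\TT}{{\mathrm{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\hel}{d_{\mathrm{H}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\boldsymbol{\omega}}
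\begin{document}

\title{Sign-Coded Federated Learning with Gaussian Privacy Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded federated learning (CFL), a client uploads noisy random linear combinations of its records. With Gaussian coefficients, each record is hidden by the other records as well as by the noise. With random signs and no noise, this mutual protection disappears. This paper determines how much noise restores it. For $c$ coded samples in dimension $d$, we prove that noise of variance $O(\log(cd))$ makes every bounded symmetric coefficient law as private as the Gaussian law. The guarantee holds on every dataset, up to a factor arbitrarily close to one and a polynomially small additive error. It follows from a decomposition of independent interest: after logarithmic smoothing, a randomly signed sum of arbitrary short vectors contains an independent Gaussian summand with almost all of its covariance, up to a small error in total variation. For sign codes we also locate a sharp threshold at noise variance $\pi^{-2}\ln(cd)$. Below it, a record can be detected however large the smallest singular value of the data is. Above it, the leakage vanishes once that singular value is polynomially large.
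\end{abstract}

\section{Introduction}

Federated learning \cite{fedavg} trains a model on data that remain on many edge devices, and the slowest devices often determine its speed. Coded federated learning (CFL) \cite{cfl,codedfedl} addresses this problem for linear regression. Each client multiplies its data by a secret random matrix and uploads the product once, so that the server can compute gradients by itself. Stochastic coded federated learning (SCFL) \cite{scfl} also adds Gaussian noise to this product. Its privacy budget involves the sum of two terms: the noise variance, and a data-dependent term that expresses how the records hide one another.

This mutual protection is well understood for Gaussian encoding matrices. It was identified by Blocki \emph{et al.} \cite{blocki} and developed by Sheffet \cite{sheffet}. It was studied under mutual information differential privacy (MI-DP) in \cite{skd}, and a tight R\'enyi analysis was given in \cite{mix}. All of these arguments use the fact that a coded sample is exactly Gaussian. The CFL schemes \cite{cfl,codedfedl}, however, also permit random signs, and sparse sign matrices are cheaper still. The usual analysis of such matrices conditions on the matrix and invokes the Gaussian mechanism \cite{wu}. It gives no credit to the other records, and its noise variance is linear in the number $c$ of coded samples. A purpose-built fast mixing mechanism appeared recently \cite{fastmix}. To our knowledge, mutual protection has not been established for a plain matrix of independent signs.

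Some noise is certainly needed. Without it, a sign-coded sample takes finitely many values, and for generic data it reveals whether a given record is present. Since SCFL combines mixing with noise, it suggests the question studied here: \emph{how much noise is needed before the records begin to protect one another?}

In this paper, we show that the answer is logarithmic. Noise variance of order $\log(cd)$ recovers the Gaussian guarantee, including its leading constant, for every dataset and every bounded symmetric coefficient law (Theorem~\ref{thm:privacy}). The reason is that a coded sample is close to a large Gaussian vector plus an independent remainder (Theorem~\ref{thm:factor}). This holds even where the sample is far from Gaussian, so it does not follow from high-dimensional central limit theorems such as \cite{emz}. We then give an attack showing that the logarithm is necessary (Theorem~\ref{thm:attack}). For signs and sufficiently rich data, we prove that the threshold of this attack is exact (Theorem~\ref{thm:floor}).

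Several ingredients are borrowed. Splitting a smooth part off each summand is classical for laws with a density component \cite{bally}, which signs lack. Transporting a measure by stopped Brownian motion comes from the theory of Skorokhod embeddings \cite{rost}, and our matrix supermartingale is that of Tropp \cite{tropp}. The threshold analysis uses Gaussian smoothing of lattices \cite{mr,regev} and barycentric spanners \cite{ak}.

\section{System Model}

\subsection{Coded Data with General Encoding Matrices}

A client holds $\bX\in\mathbb{R}^{m\times d}$, whose rows are the records $\bx_1,\dots,\bx_m$. It uploads
\begin{equation}
\tilde{\bX}=\bG\bX+\sigma\mathbf{N}\in\mathbb{R}^{c\times d},
\label{eq:code}
\end{equation}
where $\mathbf{N}$ has independent $\N(0,1)$ entries and is independent of $\bG$. Both matrices are secret. The sum of the uploads of $n$ clients has the same form, with the pooled data and noise variance $n\sigma^2$, so our results apply to it as well.

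\begin{assumption}\label{ass:data}
Every record satisfies $\|\bx_j\|\le1$ in the Euclidean norm.
\end{assumption}

\begin{assumption}\label{ass:code}
The entries of $\bG$ are independent copies of a symmetric variable $g$ with $\E g^2=1$ and $|g|\le B$.
\end{assumption}

Both assumptions hold throughout. The \emph{sign code} has $g=\pm1$ and $B=1$. The \emph{sparse code} of density $p$ has $g=\pm p^{-1/2}$ with total probability $p$ and $g=0$ otherwise, so $B^2=1/p$.

Labels are included among the $d$ columns. Unlike in \cite{scfl}, they receive noise too. This is necessary for sign codes, since noiseless coded labels reveal $\bG$ whenever the signed sums of the labels are distinct.

The rows of $\tilde{\bX}$ are independent copies of the \emph{coded sample}
\[
\bs(\bX)=\sum_{j=1}^m g_j\bx_j+\sigma\bz,
\]
whose covariance is $\bS(\bX)\triangleq\bX^\TT\bX+\sigma^2\bI$. Here and below, $z$ and $\bz$ are standard Gaussian and independent of the other variables.

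\subsection{Privacy Model}

Let $\bX_{-k}$ be the dataset with record $k$ replaced by zero. Let $\mathcal{X}_\lambda$ be the set of datasets with $\bX_{-k}^\TT\bX_{-k}\succeq\lambda\bI$ for every $k$. The data-dependent term in \cite{scfl} is computed column by column. We use the smallest eigenvalue, as in \cite{sheffet,mix}, because two identical columns hide nothing in the direction of their difference.

\begin{definition}[MI-DP \cite{midp}]
The privacy budget of \eqref{eq:code} on $\mathcal{X}_\lambda$, in nats, is
\[
\epsilon(\lambda)\triangleq\sup_{k,P_{\bX}}I(\bx_k;\tilde{\bX}\mid\bX_{-k}),
\]
where $P_{\bX}$ ranges over the distributions on $\mathcal{X}_\lambda$.
\end{definition}

Given $\bX$ and $k$, let $P_1$ and $P_0$ be the laws of $\bs(\bX)$ and $\bs(\bX_{-k})$. Since $P_0$ does not depend on $\bx_k$,
\begin{equation}
\epsilon(\lambda)\le c\sup_{k,\,\bX\in\mathcal{X}_\lambda}D(P_1\|P_0).
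\label{eq:kl}
\end{equation}
The \emph{leverage} of record $k$ is $\ell\triangleq\bx_k^\TT\bS(\bX_{-k})^{-1}\bx_k$. It is at most $1/(\lambda+\sigma^2)$ on $\mathcal{X}_\lambda$.

For Gaussian $\bG$, whitening reduces the pair $(P_0,P_1)$ to $(\N(0,1),\N(0,1+\ell))$. The divergence is $(\ell-\ln(1+\ell))/2\le\ell^2/4$, which gives the benchmark
\begin{equation}
\epsilon(\lambda)\le\frac{c}{4(\lambda+\sigma^2)^2}\qquad\text{for Gaussian }\bG.
\label{eq:benchmark}
\end{equation}

We write $\law(\cdot)$ for a law and $\phi_t$ for the density of $\N(0,t)$. The total variation norm of a signed measure is $\|\cdot\|_1$, and $\tv(P,Q)=\|P-Q\|_1/2$. The Hellinger distance is given by $\hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The letter $C$ denotes absolute constants that may change from line to line.

\section{Gaussian Decomposition of Coded Data}

We regard the added noise as a reserve of Gaussian variance. Each record borrows variance from the reserve along its own direction. It usually returns the loan together with its own variance, and it rarely returns less. We first construct one such step and then show that the reserve is unlikely to run out.

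\subsection{Absorbing One Record}

In the next lemma, $T$ is the borrowed variance and $T-\tau$ is the returned variance.

\begin{lemma}\label{lem:step}
There is an absolute constant $C_0\ge1$ with the following property. Let $\xi$ be symmetric with variance $v$ and $|\xi|\le b$, where $C_0b^2\le1$. Then there is a random pair $(a,\tau)$ with $\tau\in\{-v\}\cup[1,\infty)$ such that
\begin{equation}
\E[e^{\tau/2};\,\tau\ge1]\le C_0b^2v
\label{eq:tail}
\end{equation}
and, for every $T\ge2$,
\begin{multline}
\big\|\law(\xi+\sqrt Tz)-\E[\N(a,T-\tau);\,\tau<T]\big\|_1\\
\le C_0b^2v\,e^{-T/2}.
\label{eq:step}
\end{multline}
\end{lemma}

\begin{proof}
Let $f(y)=\E\phi_1(y-\xi)$, and note that $\phi_{1+v}(y)=\E\phi_1(y-\sqrt vz)$. The variables $\xi$ and $\sqrt vz$ share their first three moments. Moreover, $|\phi_1^{(4)}(y-s)|\le Ce^{-2|y|+2|s|}$ and $v\le b^2\le1$. Taylor's theorem therefore gives an absolute constant $C_1$ with
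\[
|f(y)-\phi_{1+v}(y)|\le C_1b^2v\,e^{-2|y|}.
\]
Put $q=40C_1b^2v$, which is at most one if $C_0\ge40C_1$. Define the signed density
\[
r\triangleq f-(1-q)\phi_{1+v}.
\]
Then $\int r=q$ and $\int|r(y)|e^{|y|}dy\le Cq$. Since $\phi_{1+v}\ge1/20$ on $[-2,2]$,
\begin{equation}
r(y)\ge
\begin{cases}
q/40,&|y|\le2,\\
-(q/40)e^{-2|y|},&|y|>2.
\end{cases}
\label{eq:r}
\end{equation}

The tails of $r$ may be negative, and we remove this defect by stopping a Brownian motion. Under $\mathbb{P}_y$, let $W$ be a Brownian motion started at $y$, and let
\[
\rho=\inf\{t\ge0:|W_t|\le1+t\}.
\]
We claim that the signed measure
\[
\nu\triangleq\int r(y)\,\mathbb{P}_y\big((W_\rho,1+\rho)\in\cdot\,\big)\,dy
\]
is nonnegative. Starting points with $|y|\le1$ stop immediately, and $r$ is nonnegative there. From $y=1+w$ with $w>0$, we have $W_\rho=1+\rho$, and $\rho$ has the inverse Gaussian density
\begin{equation}
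\frac{e^{-t/2}}{\sqrt{2\pi t^3}}\;we^{w}e^{-w^2/(2t)},\qquad t>0.
\label{eq:passage}
\end{equation}
The last factor decreases in $w$. Hence \eqref{eq:r} gives, for every $t>0$,
\begin{multline*}
\int_0^\infty r(1+w)\,we^{w}e^{-w^2/(2t)}dw\\
\ge\frac{q\,e^{-1/(2t)}}{40}\left(\int_0^1we^wdw-\int_1^\infty we^{-w-2}dw\right).
\end{multline*}
The bracket equals $1-2e^{-3}>0$. The starting points $y<-1$ are symmetric, so the claim holds.

Thus $(1-q)\delta_{(0,-v)}+\nu$ is a probability measure, and we take it as the law of $(a,\tau)$. By \eqref{eq:passage}, $\E_ye^{\rho/2}=e^{(|y|-1)_+}$. Integrating against $|r|$ proves \eqref{eq:tail} for a large enough $C_0$.

Finally, $\xi+\sqrt Tz$ has density $(1-q)\phi_{T+v}+r*\phi_{T-1}$. By the strong Markov property at $\rho$, the difference in \eqref{eq:step} equals
\[
\int r(y)\,\mathbb{P}_y(W_{T-1}\in\cdot\,,\ \rho\ge T-1)\,dy.
\]
By Markov's inequality, its norm is at most $e^{-(T-1)/2}\int|r(y)|e^{|y|}dy\le Cqe^{-T/2}$.
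\end{proof}

\subsection{Absorbing the Whole Dataset}

\begin{theorem}\label{thm:factor}
For every dataset $\bX$ and every $\gamma\in(0,1/2]$, there is a probability measure $\mu$ on $\mathbb{R}^d$ such that
\begin{multline}
\tv\Big(\law(\bs(\bX)),\ \N\big(0,(1-\gamma)\bS(\bX)\big)*\mu\Big)\\
\le Cd\exp\Big(-\frac{\gamma^2\sigma^2}{CB^2}\Big).
\label{eq:factor}
\end{multline}
The bound depends neither on the number of records nor on their geometry.
\end{theorem}

\begin{proof}
Discard the zero records, put $b^2=\gamma/(4C_0)$, and multiply $\bs(\bX)$ by $b/B$. It becomes
\[
\sum_j\xi_j\bu_j+\sqrt{T_0}\,\bz,\qquad T_0=\frac{\gamma\sigma^2}{4C_0B^2}.
\]
Here $\bu_j=\bx_j/\|\bx_j\|$, and the $\xi_j$ are independent, symmetric and bounded by $b$. Let $v_j$ be their variances. We may assume $T_0\ge4$, since otherwise \eqref{eq:factor} is trivial for large $C$.

Take independent pairs $(a_j,\tau_j)$ from Lemma~\ref{lem:step}, and define
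\[
\bS_j=T_0\bI+\sum_{i\le j}v_i\bu_i\bu_i^\TT,\quad
\bA_j=T_0\bI-\sum_{i\le j}\tau_i\bu_i\bu_i^\TT.
\]
The matrix $\bA_j$ is the reserve after $j$ steps. We say that it \emph{fails} if $\bA_j\not\succeq(1-\gamma)\bS_j$.

\emph{Step 1: Failure is unlikely.} Let $\zeta_j=\tau_j+(1-\gamma)v_j$. By \eqref{eq:tail},
\[
\E e^{\tau_j/2}\le e^{-v_j/2}+\gamma v_j/4\le e^{-(1-\gamma)v_j/2},
\]
so $\E\exp(\zeta_j\bu_j\bu_j^\TT/2)\preceq\bI$. We use the following consequence of Lieb's concavity theorem \cite{tropp}: for a fixed symmetric matrix $\mathbf{H}$ and a random symmetric matrix $\mathbf{Z}$,
\[
\E\tr\exp(\mathbf{H}+\mathbf{Z})\le\tr\exp(\mathbf{H}+\ln\E e^{\mathbf{Z}}).
\]
It shows that $\tr\exp(\frac12\sum_{i\le j}\zeta_i\bu_i\bu_i^\TT)$ is a nonnegative supermartingale with initial value $d$. Since
\[
\bA_j-(1-\gamma)\bS_j=\gamma T_0\bI-\sum_{i\le j}\zeta_i\bu_i\bu_i^\TT,
\]
the maximal inequality gives
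\begin{equation}
\mathbb{P}(\text{some }\bA_j\text{ fails})\le d\,e^{-\gamma T_0/2}.
\label{eq:ruin}
\end{equation}

\emph{Step 2: Replacing the records one at a time.} For $j\ge1$, let $T_j=(2\bu_j^\TT\bS_{j-1}^{-1}\bu_j)^{-1}$, which is at least $T_0/2\ge2$. Let $\mathcal{E}_j$ be the event that, for all $1\le i\le j$, we have $\tau_i<T_i$ and $\bA_i$ does not fail. Define the sub-probability measures
\[
\mu_j=\E\Big[\N\Big(\sum_{i\le j}a_i\bu_i,\bA_j\Big);\mathcal{E}_j\Big]*\law\Big(\sum_{i>j}\xi_i\bu_i\Big).
\]
Then $\mu_0$ is the law of the rescaled coded sample.

On $\mathcal{E}_{j-1}$ we have $\bA_{j-1}\succeq\bS_{j-1}/2\succeq T_j\bu_j\bu_j^\TT$. We can therefore split an independent summand $\sqrt{T_j}z\bu_j$ off the Gaussian in $\mu_{j-1}$ and apply \eqref{eq:step} to $\xi_j+\sqrt{T_j}z$. This produces $\mu_j$, together with outcomes in which the first failure occurs at step $j$. Summing over $j$ and using \eqref{eq:ruin},
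\begin{equation}
\|\mu_0-\mu_m\|_1\le d\,e^{-\gamma T_0/2}+\sum_jv_je^{-T_j/2}.
\label{eq:hybrid}
\end{equation}

\emph{Step 3: Summing the errors.} We have $e^{-T_j/2}\le Ce^{-T_0/8}T_j^{-2}$. By the Cauchy--Schwarz inequality, $T_j^{-2}\le4\bu_j^\TT\bS_{j-1}^{-2}\bu_j$. The Sherman--Morrison formula gives
\[
\tr\bS_{j-1}^{-1}-\tr\bS_j^{-1}
=\frac{v_j\bu_j^\TT\bS_{j-1}^{-2}\bu_j}{1+v_j\bu_j^\TT\bS_{j-1}^{-1}\bu_j}
\ge\frac{v_j}{8T_j^2}.
\]
The left side telescopes to at most $d/T_0$. Hence \eqref{eq:hybrid} is at most $\eta\triangleq Cd\,e^{-\gamma T_0/4}$.

Suppose $\eta<1$, as we may. The measure $\mu_m$ has mass at least $1-\eta$, so its normalization is within $\eta$ of $\mu_0$ in $\tv$. It is a mixture of Gaussians whose covariances all dominate $(1-\gamma)\bS_m$. It therefore has $\N(0,(1-\gamma)\bS_m)$ as a convolution factor. Undoing the scaling proves \eqref{eq:factor}.
\end{proof}

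\section{Theoretical Analysis}

\subsection{Privacy Analysis}

Theorem~\ref{thm:factor} turns the other records into Gaussian noise. The next lemma handles the coefficient of the protected record.

\begin{lemma}\label{lem:scalar}
Let $\gamma\in(0,1/2]$, $0<B^2\ell\le\gamma/4$ and $t\ge e^{2\gamma}\ell$. There is a Markov kernel that preserves $\N(0,1)$ and maps $\N(0,1+t)$ to within $2e^{-\gamma/(8B^2\ell)}$ of $\law(\sqrt\ell g+z)$ in $\tv$.
\end{lemma}

\begin{proof}
The density of $\sqrt\ell g+z$ relative to $\N(0,1)$ is
\[
L(y)=\E\big[e^{-\ell g^2/2}\cosh(\sqrt\ell gy)\big].
\]
It increases in $|y|$ and is at least $e^{-\ell/2}$. Let $y_1=\sqrt{\gamma/(B^2\ell)}\ge2$. For $0\le y\le y_1$, the inequality $\sinh x\le x\cosh x$ gives
\[
(\ln L)'(y)\le e^{(\ell+\gamma)/2}\ell y\le\frac{t}{1+t}\,y,
\]
where the last step uses $\ell\le\gamma/4$.

Let $\bar L$ be $\min\{L,L(y_1)\}$, normalized to have mean one. The corresponding law is within $\mathbb{P}(|\sqrt\ell g+z|>y_1)\le2e^{-y_1^2/8}$ of $\law(\sqrt\ell g+z)$.

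Put $L_t=\phi_{1+t}/\phi_1$. The derivative bound shows that $L_t/\bar L$ is nondecreasing in $|y|$. Both functions have mean one, so $L_t-\bar L$ passes from nonpositive to nonnegative at some $|y|=y_*$. Since $\bar L$ is also nondecreasing in $|y|$, every convex $\psi$, with right derivative $\psi'$, satisfies
\begin{align*}
\psi(L_t)-\psi(\bar L)&\ge\psi'(\bar L)(L_t-\bar L)\\
&\ge\psi'(\bar L(y_*))(L_t-\bar L).
\end{align*}
Thus $\E\psi(L_t(z))\ge\E\psi(\bar L(z))$. Blackwell's theorem \cite{blackwell} states that one pair of laws can be mapped to another by a kernel exactly when their likelihood ratios are in this convex order.
\end{proof}

\begin{theorem}\label{thm:privacy}
Let $\gamma,\delta\in(0,1/2]$, and suppose that
\begin{equation}
\sigma^2\ge C\gamma^{-2}B^2\ln(cd/\delta)
\label{eq:noise}
\end{equation}
for a sufficiently large absolute constant $C$. For every dataset and every record of leverage $\ell$, there is a kernel that maps
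\[
\N(0,1)^{\otimes c}\quad\text{and}\quad\N\big(0,1+(1+\gamma)\ell\big)^{\otimes c}
\]
to within $\delta$ in $\tv$ of $P_0^{\otimes c}$ and $P_1^{\otimes c}$, respectively. Moreover, for every $\lambda\ge0$,
\begin{equation}
\epsilon(\lambda)\le\frac{(1+\gamma)^2c}{4(\lambda+\sigma^2)^2}+\delta.
\label{eq:budget}
\end{equation}
\end{theorem}

\begin{proof}
Write $\bx=\bx_k$, which we may assume is nonzero, and put $\gamma_1=\gamma/8$. Apply Theorem~\ref{thm:factor} to $\bX_{-k}$ with parameter $\gamma_1$. It supplies a measure $\mu$ and the covariance $\bA=(1-\gamma_1)\bS(\bX_{-k})$. Let
\[
\ell_1=\bx^\TT\bA^{-1}\bx=\ell/(1-\gamma_1)\le2/\sigma^2.
\]
Since $\bA\succeq\bx\bx^\TT/\ell_1$, we can define the kernel
\[
y\mapsto\N\big(y\bx/\sqrt{\ell_1},\ \bA-\bx\bx^\TT/\ell_1\big)*\mu.
\]
It maps $\law(z)$ to $\N(0,\bA)*\mu$, and it maps $\law(\sqrt{\ell_1}g+z)$ to $\law(g\bx)*\N(0,\bA)*\mu$. These laws approximate $P_0$ and $P_1$ with the error in \eqref{eq:factor}.

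Precede this kernel by that of Lemma~\ref{lem:scalar}, with parameters $\gamma_1$, $\ell_1$ and $t=(1+\gamma)\ell\ge e^{2\gamma_1}\ell_1$. Let $Q_0$ and $Q_1$ be the resulting images of $\N(0,1)$ and $\N(0,1+t)$. Under \eqref{eq:noise},
\[
\tv(P_i,Q_i)\le\delta_1\triangleq\Big(\frac{\delta}{6c}\Big)^2,\qquad i=0,1.
\]
Applying the kernel to each row proves the first claim.

For the second claim, let $L=dP_1/dP_0$. Data processing removes the other records and gives
\begin{equation}
\E_{P_0}L^2\le\E\exp\big(gg'\|\bx\|^2/\sigma^2\big)\le e
\label{eq:chi}
\end{equation}
whenever $\sigma\ge B$, where $g'$ is an independent copy of $g$. Let $\hat L$ be $L$ clipped to $[1/R,R]$, with $R=\delta_1^{-1/2}$. Then
\begin{multline*}
D(P_1\|P_0)-\big(\E_{P_1}\ln\hat L-\E_{P_0}\hat L+1\big)\\
=\E_{P_0}\big[L\ln(L/\hat L)-L+\hat L\big]\le(1+e)/R,
\end{multline*}
because the integrand is at most $(1+L^2)/R$. Replacing $P_i$ by $Q_i$ changes the expression in parentheses by at most $(2\ln R+R)\delta_1\le2R\delta_1$. After this replacement, the expression is at most $D(Q_1\|Q_0)$ by the variational formula for relative entropy. By data processing, $D(Q_1\|Q_0)\le t^2/4$. Hence $D(P_1\|P_0)\le t^2/4+6\sqrt{\delta_1}$, and \eqref{eq:kl} gives \eqref{eq:budget}.
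\end{proof}

\begin{remark}
The first claim also transfers ordinary differential privacy. If the two Gaussian product laws are $(\epsilon',\delta')$-indistinguishable, then the uploads with and without the record are $(\epsilon',\delta'+(1+e^{\epsilon'})\delta)$-indistinguishable.
\end{remark}

\begin{remark}
The upload need not resemble a Gaussian code. Take the sign code, $\lambda$ copies of each coordinate vector, and $\sigma^2\le\lambda$. The $cd$ entries of $\tilde{\bX}$ are independent with excess kurtosis of order $-1/\lambda$. A fourth-moment test thus separates the two codes when $\lambda\ll\sqrt{cd}$, whereas \eqref{eq:budget} is already small for $\lambda\gg\sqrt c$.
\end{remark}

\begin{remark}[Privacy, performance and encoding cost]
At a fixed model, each entry of a coded gradient averages a quadratic form $\bs^\TT\bM\bs$, with $\bM$ symmetric. Its mean does not depend on the law of $g$. Its variance is
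\[
2\tr\big((\bM\bS)^2\big)+(\E g^4-3)\sum_j(\bx_j^\TT\bM\bx_j)^2.
\]
On $\mathcal{X}_\lambda$, the sum is at most $\tr((\bM\bS)^2)/(\lambda+\sigma^2)$ by the Cauchy--Schwarz inequality. Under \eqref{eq:noise}, the variance is therefore at most $1+\gamma$ times its Gaussian value. Taking $\sigma^2=\gamma\lambda$ inflates $\bS$ by a factor of at most $1+\gamma$, and it permits a sparse code of density $p=C\gamma^{-3}\ln(cd/\delta)/\lambda$ whenever this is below one. Such a code matches the Gaussian guarantees with a fraction $p$ of the nonzero coefficients.
\end{remark}

\subsection{Noise Threshold}

We now show that the logarithm in \eqref{eq:noise} cannot be removed. Say that $g$ has \emph{span} $\Delta$ if it is supported on $\Delta\mathbb{Z}$ or on $\Delta(\mathbb{Z}+1/2)$. The sign code has span $2$, and the sparse code has span $B$.

\begin{theorem}\label{thm:attack}
Let $g$ have span $\Delta$, and put $\omega=2\pi/\Delta$. Let $\sigma\ge B$, $d\ge2$, $\lambda\ge1$ and $m\ge5d^2\lambda$. There are two datasets in $\mathcal{X}_\lambda$, differing in one record, whose uploads can be distinguished with both error probabilities at most
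\[
\kappa\triangleq\frac{64\sigma^4}{c}\Big(1+\frac{e^{\omega^2\sigma^2}}{d-1}\Big).
\]
Moreover, $\epsilon(\lambda)\ge1/(2+2\kappa)$. Neither bound depends on $\lambda$.
\end{theorem}

\begin{proof}
Let $\bu$ be the unit vector proportional to $\be_d-(\omega\sigma)^{-1}\sum_{i<d}\be_i$. Since $\Delta\le2B$, we have $\omega\sigma\ge\pi$, and hence $u_d^2\ge1/d$. Take $2\lceil d\lambda\rceil+2$ copies of each of $\be_1,\dots,\be_{d-1},\bu$. Add the record $t\be_d$ with $t\in\{0,1\}$, and pad with zeros. The smallest eigenvalue of $\sum_{i<d}\be_i\be_i^\TT+\bu\bu^\TT$ is $1-\sqrt{1-u_d^2}\ge1/(2d)$. Both datasets therefore lie in $\mathcal{X}_\lambda$.

For $i<d$, let $\bo_i=\omega\be_i+\be_d/\sigma$, which is orthogonal to $\bu$. A sum of an even number of copies of $g$ lies in $\Delta\mathbb{Z}$. Thus a coded sample $\bs$ satisfies
\[
\langle\bo_i,\bs\rangle\equiv\omega\sigma z_i+z_d+tg/\sigma\pmod{2\pi},
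\]
and all the other records have cancelled.

Put $F=\sum_{i<d}\cos\langle\bo_i,\bs\rangle$ and $q=e^{-\omega^2\sigma^2/2}$. Conditioning on $(z_d,g)$ gives
\begin{align*}
\E F&=(d-1)q\,e^{-1/2}\,\E\cos(tg/\sigma),\\
\operatorname{Var}F&\le(d-1)+(d-1)^2q^2.
\end{align*}
Since $1-\cos x\ge0.45x^2$ for $|x|\le1$, the two means differ by at least $(d-1)q/(4\sigma^2)$.

Let $\bar F$ be the average of $F$ over the $c$ rows, and let $2h$ be the gap between its two means. Its variance is at most $\kappa h^2$ under either dataset. Thresholding at the midpoint gives the first claim by Chebyshev's inequality.

Now let $t$ be uniform, and put $\eta=2t-1$. The Pinsker and Cauchy--Schwarz inequalities yield
\[
I(t;\bar F)\ge\frac12\E\big(\E[\eta|\bar F]\big)^2
\ge\frac{\operatorname{Cov}(\eta,\bar F)^2}{2\operatorname{Var}\bar F}
\ge\frac1{2+2\kappa}.\qedhere
\]
\end{proof}

For sign codes and large $\lambda$, no dataset leaks much more than this one.

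\begin{lemma}\label{lem:hellinger}
For the sign code, suppose that $\sigma\ge1$ and
\begin{equation}
\lambda\ge2d^4e^{2\pi^2\sigma^2}\ln(1+m).
\label{eq:rich}
\end{equation}
Then $\hel^2(P_1,P_0)\le Cd\,e^{-\pi^2\sigma^2}$ for every $\bX\in\mathcal{X}_\lambda$ and every $k$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{thm:floor}
For the sign code, let $d\ge2$, $\sigma^2\ge\max\{1,\pi^{-2}\ln d\}$ and $m\ge5d^2\lambda$, and suppose that \eqref{eq:rich} holds. Then
\[
\frac1C\min\Big\{1,\frac{cd\,e^{-\pi^2\sigma^2}}{\sigma^4}\Big\}
\le\epsilon(\lambda)\le C\sigma^2cd\,e^{-\pi^2\sigma^2}.
\]
The upper bound requires only $\sigma\ge1$ and \eqref{eq:rich}.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:attack} with $\omega=\pi$. For the upper bound, let $L=dP_1/dP_0$ and $M=e^{\pi^2\sigma^2}$. The function $L\ln L-L+1$ is at most $C(\ln M)(\sqrt L-1)^2$ for $L\le M$, and at most $L^2(\ln M)/M$ for $L>M$. By \eqref{eq:chi},
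\[
D(P_1\|P_0)\le C\sigma^2\big(\hel^2(P_1,P_0)+1/M\big).
\]
Lemma~\ref{lem:hellinger} and \eqref{eq:kl} complete the proof.
\end{proof}

\begin{remark}[Sharp threshold]
Take the sign code with $\sigma^2=\theta\ln(cd)$, where $c\to\infty$ and $\ln^2d=o(c)$. If $\theta<\pi^{-2}$, then $\kappa\to0$. On some datasets with arbitrarily large $\lambda$, a record is then detected with vanishing error, although the Gaussian budget \eqref{eq:benchmark} tends to zero with growing $\lambda$. If $\theta>\pi^{-2}$, then $\epsilon(\lambda)\to0$ once $\lambda/\ln(1+m)$ exceeds a polynomial in $c$ and $d$. For a sparse code of fixed density, the attack succeeds for $\theta<B^2/(4\pi^2)$, so the factor $B^2$ in \eqref{eq:noise} is also necessary.
\end{remark}

\section{Conclusions}

In this paper, we showed that the protection which records give one another in CFL does not require a Gaussian encoding matrix. Logarithmic noise variance restores it for all bounded symmetric coefficients, and this order is necessary for sign codes and sparse codes. For sign codes on sufficiently rich data, the threshold is exactly $\pi^{-2}\ln(cd)$ to first order. We have not optimized the constant in Theorem~\ref{thm:privacy}, and the exact threshold is proved only under \eqref{eq:rich}. It remains open whether the same threshold holds as soon as $\lambda\gg\sqrt c$.

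\appendix[Proof of Lemma~\ref{lem:hellinger}]

We first show that a coded sample is nearly periodic along a lattice generated by $d$ of the records. We then show that the noise smooths this lattice.

Let $\bs=\bs(\bX_{-k})$, $\bM=\bX_{-k}^\TT\bX_{-k}$ and $R=e^{\pi^2\sigma^2/2}$. The index $j$ ranges over the nonzero records of $\bX_{-k}$. We identify random vectors with their laws inside $\hel$, and set
\[
\varphi(\bw)\triangleq\hel(\bs,\bs+\bw).
\]
This function is even and subadditive. By convexity, $\hel^2(P_1,P_0)\le\varphi(\bx_k)^2$. It suffices to prove $\varphi(\bx_k)\le C\sqrt d/R$. We may assume $d\le R^2$, since $\varphi\le\sqrt2$.

\emph{Step 1: Most records are approximate periods.} Let $\hat g_j=\E[g_j|\bs]$. The squared Hellinger distance between the laws of $\bs$ given $g_j=1$ and given $g_j=-1$ is
\[
2\E\Big(1-\sqrt{1-\hat g_j^2}\Big)\le2\E\hat g_j^2\le4I(g_j;\bs).
\]
Adding an independent copy of $g_j\bx_j$ to both laws shows that $\varphi(2\bx_j)^2\le4I(g_j;\bs)$. The signs are independent, so the Gaussian entropy bound gives
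\[
\sum_jI(g_j;\bs)\le I\big((g_j)_j;\bs\big)\le\tfrac12\ln\det(\bI+\bM/\sigma^2).
\]
Therefore $\sum_j\varphi(2\bx_j)^2\le K\triangleq2d\ln(1+m)$.

Put $l_j=\bx_j^\TT\bM^{-1}\bx_j$ and $\bu_j=\bM^{-1/2}\bx_j/\sqrt{l_j}$. Then $\sum_jl_j\bu_j\bu_j^\TT=\bI$ and $\sum_jl_j=d$. Call $j$ \emph{good} if $\varphi(2\bx_j)^2\le2Kl_j$. The weights $l_j$ of the remaining indices sum to at most $1/2$, so
\begin{equation}
\sum_{j\text{ good}}l_j\bu_j\bu_j^\TT\succeq\bI/2.
\label{eq:good}
\end{equation}

\emph{Step 2: A lattice of approximate periods.} Choose $d$ good indices whose vectors $\bu_j$ have the largest absolute determinant. Relabel them $1,\dots,d$, and let $\mathbf{f}_1,\dots,\mathbf{f}_d$ be the dual basis. Cramer's rule gives $|\langle\mathbf{f}_i,\bu_j\rangle|\le1$ for every good $j$. By \eqref{eq:good}, $\|\mathbf{f}_i\|^2\le2d$.

Let $\Lambda$ be the lattice generated by $2\bx_1,\dots,2\bx_d$. For $\bw=\sum_i2n_i\bx_i\in\Lambda$,
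\[
2|n_i|\sqrt{l_i}=|\langle\mathbf{f}_i,\bM^{-1/2}\bw\rangle|\le\sqrt{2d/\lambda}\,\|\bw\|.
\]
Subadditivity and \eqref{eq:rich} now give
\begin{equation}
\varphi(\bw)\le\sum_i|n_i|\sqrt{2Kl_i}\le d\sqrt{\frac{dK}{\lambda}}\,\|\bw\|\le\frac{\|\bw\|}{R^2}.
\label{eq:period}
\end{equation}

\emph{Step 3: Smoothing the lattice.} Let $\Lambda^*$ consist of the vectors $\bo$ with $\langle\bo,\bw\rangle\in2\pi\mathbb{Z}$ for all $\bw\in\Lambda$. By Poisson summation, the density of $\N(0,t\bI)$ modulo $\Lambda$, relative to the uniform law, is
\[
\Theta_t(\by)=\sum_{\bo\in\Lambda^*}e^{-t\|\bo\|^2/2}\cos\langle\bo,\by\rangle\le\Theta_t(0).
\]
In particular, a Gaussian sum over a shifted lattice is largest at zero shift.

Write $\bo$ in the orthonormal Gram--Schmidt basis of $2\bx_1,\dots,2\bx_d$. These vectors have length at most $2$. Given the first $i-1$ coordinates of $\bo\in\Lambda^*$, the $i$th therefore ranges over an arithmetic progression of spacing at least $\pi$. Summing over the coordinates in reverse order,
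\begin{equation}
\Theta_t(0)\le\Big(\sum_{i\in\mathbb{Z}}e^{-t\pi^2i^2/2}\Big)^d.
\label{eq:theta}
\end{equation}

Let $\bv\in\Lambda$ be independent of everything else, with probabilities proportional to $e^{-\|\bv\|^2/(2R^2)}$. The zero-shift property gives $\E e^{\langle\mathbf{t},\bv\rangle}\le e^{R^2\|\mathbf{t}\|^2/2}$ for all $\mathbf{t}$, so $\E\|\bv\|^2\le dR^2$. By convexity and \eqref{eq:period},
\begin{equation}
\hel^2(\bs,\bs+\bv)\le\E\varphi(\bv)^2\le d/R^2.
\label{eq:addv}
\end{equation}

Let $\by\sim\N(0,(R^2+\sigma^2)\bI)$ and $\alpha=R^2/(R^2+\sigma^2)$. Completing the square shows that the density of $\bv+\sigma\bz$ relative to $\law(\by)$ is $\Theta_{\alpha\sigma^2}(\alpha\by)/\Theta_{R^2}(0)$. The denominator is at least one. Also, $\alpha\by$ modulo $\Lambda$ has density $\Theta_{\alpha R^2}\le\Theta_{\alpha R^2}(0)$. Bounding $\hel^2$ by the $\chi^2$-divergence and applying Parseval's identity,
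\begin{align*}
\hel^2(\bv+\sigma\bz,\by)&\le\E\big(\Theta_{\alpha\sigma^2}(\alpha\by)-1\big)^2\\
&\le\Theta_{\alpha R^2}(0)\big(\Theta_{2\alpha\sigma^2}(0)-1\big).
\end{align*}
Since $\sigma\ge1$, we have $R^2\ge2\sigma^2$ and $(1-\alpha)\sigma^2\le\sigma^4/R^2\le e^{-\pi^2}$. Hence \eqref{eq:theta} gives $\Theta_{\alpha R^2}(0)\le\Theta_{2\alpha\sigma^2}(0)\le e^{4d/R^2}$. As $d\le R^2$,
\begin{equation}
\hel^2(\bv+\sigma\bz,\by)\le Cd/R^2.
\label{eq:smooth}
\end{equation}

\emph{Step 4: Conclusion.} Let $\bx$ be the protected record. Data processing removes the signed sum from $\bs+\bv$ and leaves $\bv+\sigma\bz$. Together with the triangle inequality, this yields
\[
\varphi(\bx)\le2\hel(\bs,\bs+\bv)+2\hel(\bv+\sigma\bz,\by)+\hel(\by,\by+\bx).
\]
The last term is at most $1/(2R)$. By \eqref{eq:addv} and \eqref{eq:smooth}, $\varphi(\bx)\le C\sqrt d/R$, which proves the lemma.\hfill$\square$

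\end{document}
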